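# Limits of calibration and power in tests for the Makeham term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test for a Makeham term comes with two large-sample formulas, a half-and-half chi-squared law and a smallest detectable term. We prove lower bounds that limit how far they can be improved, assuming independent Poisson counts at fixed ages and a Gompertz baseline. For equally spaced ages and log-concave exposures, the half-and-half law has an error of order $n^{-1/2}$ in the exposure $n$, so no Bartlett adjustment removes it. For arbitrary ages and exposures, no $5\%$ test has $80\%$ power below $0.785$ times the nominal detection threshold, and for large $n$ none has it at the threshold itself. We bound the power of all tests to order $n^{-1/2}$, and a recentred likelihood-ratio test attains the bound outside lattice designs. When a gamma-frailty variance is estimated at a true value of zero, the Makeham and frailty scores have correlation $\rho<0$ in every design with at least four ages. We prove the sharp inequality $\sqrt{1-\rho^2}\le(\sinh L-L)/(\cosh L-1)$, where $L$ is the Gompertz slope times the width of the age window. The limit is therefore always a chi-squared mixture, and the excess of false detections has a sharp positive lower bound.

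## 1 Introduction

A constant $\kappa\ge0$ added to the Gompertz force of mortality represents deaths whose risk does not depend on age. Patricio (2026) studies the likelihood-ratio statistic $T$ for $H_0:\kappa=0$ when all exposures grow in proportion to $n$. He shows that $T$ converges to $\frac12\delta_0+\frac12\chi^2_1$, and approximates the smallest term detected with power $\pi$ at level $\alpha$ by

$$\kappa_{\min}=\frac{z_{1-\alpha}+z_\pi}{\sqrt{n\,j_{\rm eff}}}.$$

Here $j_{\rm eff}$ is the efficient information and $z_\pi$ is a standard normal quantile.

His simulations use one mortality schedule and one exposure pattern, and they show three shortfalls. The statistic is zero too often, and he proposes a Bartlett adjustment, following Monti and Taniguchi (2018), as future work. The power at $\kappa_{\min}$ rises only from $46\%$ to $78\%$, against a target of $80\%$. And estimating a frailty variance whose true value is zero produces too many rejections. He proves this last effect when two adjusted scores are negatively correlated, and checks that sign numerically for his design.

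General theory describes the form of such errors. The signed root of a likelihood-ratio statistic has a mean shift with a skewness part and a nuisance part (Barndorff-Nielsen 1986; Pierce and Peters 1992). Efficient tests of the same size typically have the same power to order $n^{-1/2}$ (Pfanzagl 1979; Bickel, Chibisov, and van Zwet 1981). With a nuisance parameter on the boundary, the limit depends on a correlation, and it is a chi-squared mixture for one sign of that correlation (Self and Liang 1987; Kopylev and Sinha 2011). These results leave open the signs and sizes of the constants in a mortality model. The age range is known to matter for tests of deceleration (Böhnstedt, Gampe, and Putter 2021), so one might hope that another design, or another test, would avoid the shortfalls.

We prove inequalities for these constants that hold across designs. First, the mean shift is strictly negative for equally spaced ages and log-concave exposures, which rules out the proposed Bartlett adjustment. Second, the power shortfall affects every valid test in every design, and a version of the bound holds at every finite exposure. Third, we prove the negative correlation in all designs and find its infimum and supremum for each age window. The proofs use sign-change arguments in the tradition of Karlin and Studden (1966). To our knowledge the inequalities are new.

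## 2 Lower bounds for tests of a Makeham term

A *design* consists of $m\ge3$ ages $x_1<\dots<x_m$ and baseline exposures $\bar e_i>0$. The death counts are independent, with

$$D_i\sim\operatorname{Poisson}\{n\bar e_i(\kappa+h(x_i))\},\qquad h(x)=\lambda e^{\beta x},\quad\lambda,\beta>0.$$

Under $H_0$ the expected number of deaths is $N=n\sum_i\bar e_ih(x_i)$, and the share at age $x_i$ is $p_i=n\bar e_ih(x_i)/N$. For a function $g$ of age we write $\langle g\rangle=\sum_ip_ig(x_i)$. We denote by $\Pi g$ its least-squares line under these weights, and call $g-\Pi g$ its *residual*.

Let $\sigma^2$ be the mean square of the residual of $1/h$. The efficient information satisfies $nj_{\rm eff}=N\sigma^2$. Define

$$f=\frac1{\sigma h},\qquad l=\Pi f,\qquad r=f-l,$$

so that $\langle r^2\rangle=1$. With $v=\langle x^2\rangle-\langle x\rangle^2$, the constants we need are

$$s=\langle r^3\rangle,\qquad c=\frac{\langle rx^2\rangle}{v},\qquad b=\frac s6+\frac c2,\qquad A=\langle r^2f\rangle+\langle rl^2\rangle .$$

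A design is *log-concave* if its ages are equally spaced and $\bar e_i^2\ge\bar e_{i-1}\bar e_{i+1}$. This includes exposures proportional to survivorship under any nondecreasing force of mortality, with or without a constant rate of population growth.

A design is *non-lattice* at $h$ if the numbers $r(x_i)$ are not all integer multiples of one number. For given ages and $h$, this excludes only a Lebesgue-null set of exposures (Appendix A.1).

Throughout, $\alpha\in(0,\frac12)$ and $z=z_{1-\alpha}$. The standard normal distribution function and density are $\Phi$ and $\phi$.

### 2.1 The error of the half-and-half law

We compute $T$ from global maxima over $[0,\bar\kappa]\times\mathcal T$ and $\{0\}\times\mathcal T$. Here $\bar\kappa>0$, and $\mathcal T\subset\mathbb R\times(0,\infty)$ is compact with the true $\theta_0=(\log\lambda,\beta)$ in its interior. The half-and-half law gives probability $\Phi(y)$ to $[0,y^2]$ for $y\ge0$.

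**Theorem 2.1 (Calibration error).** *Under $H_0$, let $E_n(y)=\sqrt N\{\mathbb P(T\le y^2)-\Phi(y)\}$.*

*(a) In every design, $\int gE_n\to b\int g\phi$ for each smooth $g$ with compact support in $(0,\infty)$. In a non-lattice design, $E_n\to b\phi$ uniformly on $[0,\infty)$.*

*(b) In every design $c>0$. In every log-concave design,*

$$b\ge\frac1{6\,|\min_ir(x_i)|}>0 .$$

Part (a) is the classical mean shift, which we justify for discrete counts. Part (b) is the new step. The skewness $s$ can be negative in a log-concave design, but the contribution $c/2$ from estimating the Gompertz slope always outweighs $s/6$. Also, a vanishing third cumulant of the efficient score never removes the error, because $s=0$ gives $b=c/2>0$.

**Corollary 2.2 (No Bartlett adjustment).** *In a log-concave design, let $T^*=T/(1+B_n/n)$, where $B_n$ is uniformly bounded and may depend on the data. Under $H_0$,*

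$$\liminf_{n\to\infty}\sqrt N\,\sup_{y\ge0}\big|\mathbb P(T^*\le y^2)-\Phi(y)\big|\ge\frac b{\sqrt{2\pi}}>0 .$$

*If the design is also non-lattice, this holds for every statistic $T^*\ge0$ that vanishes whenever $T$ does.*

What the statistic needs is a shift. The *recentred test* rejects when

$$\sqrt T>z-\hat b\Big/\sqrt{\textstyle\sum_iD_i},$$

where $\hat b$ is $b$ evaluated at the Gompertz fit.

### 2.2 The power available to any test

Write $\delta=\kappa\sqrt{nj_{\rm eff}}$ for the standardized size of a Makeham term. Although $j_{\rm eff}$ is computed at $\kappa=0$, it bounds the evidence for terms of every size.

**Theorem 2.3 (Detection at finite exposure).** *For every design, every $n>0$ and every $\kappa>0$, there is a Gompertz schedule $\tilde h$, with slope in $(0,\beta)$, for which the laws of the counts have Kullback–Leibler divergence*

$$\operatorname{KL}(\mathbb P_{h+\kappa}\,\|\,\mathbb P_{\tilde h})\le\delta^2/2 .$$

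*Hence, if a test has level $\alpha$ at all Gompertz schedules and power at least $\pi\in(\alpha,1)$ at $h+\kappa$, then*

$$\frac{\delta^2}2\ge\pi\log\frac\pi\alpha+(1-\pi)\log\frac{1-\pi}{1-\alpha}.$$

*For $\alpha=0.05$ and $\pi=0.8$, this requires $\kappa\ge0.785\,\kappa_{\min}$.*

For large exposures the factor $0.785$ can be replaced by a factor above one. Call a sequence of possibly randomized tests *locally calibrated* if it rejects with probability at most $\alpha+o(n^{-1/2})$ along every null sequence $\theta_n=\theta_0+O(n^{-1/2})$. Every sequence of level-$\alpha$ tests qualifies. Put

$$\Delta(\delta)=\frac\delta6\{3\delta A-(z+\delta)s\}.$$

**Theorem 2.4 (Power envelope).** *Let $\kappa=\delta/\sqrt{nj_{\rm eff}}$, where $\delta=\delta_n$ stays in a compact subset of $(0,\infty)$.*

*(a) In every design, the power of locally calibrated tests at $h+\kappa$ is at most*

$$\Phi(\delta-z)-\frac{\Delta(\delta)\,\phi(\delta-z)}{\sqrt N}+o(N^{-1/2}).\tag{1}$$

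*(b) In every design $A>\max(0,s)$. Consequently $\Delta(\delta)>0$ whenever $\delta\ge z/2$.*

*(c) In a non-lattice design, the recentred test is locally calibrated and has power (1). The rule $T>z^2$ has power (1) with $\Delta(\delta)+b$ in place of $\Delta(\delta)$.*

For a target $\pi\in[\frac12,1)$, set $\delta_\pi=z+z_\pi$. Inverting (1) shows that a term detected with power $\pi$ must satisfy

$$\kappa\ge\kappa_{\min}\Big\{1+\frac{\Delta(\delta_\pi)}{\delta_\pi\sqrt N}+o(N^{-1/2})\Big\}.$$

So in any fixed design, no level-$\alpha$ test reaches the target at $\kappa_{\min}$ once $n$ is large. Part (c) separates the loss $b$, which better calibration recovers, from the loss $\Delta$, which no test recovers.

### 2.3 When a frailty variance of zero is estimated

Now fit the gamma-Gompertz–Makeham hazard

$$\kappa+\frac{\lambda e^{\beta x}}{1+\gamma\frac\lambda\beta(e^{\beta x}-1)},$$

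estimating $\gamma\ge0$ under both hypotheses. Suppose that the true values are $\kappa=\gamma=0$. The derivatives of the log hazard in $\kappa$ and $\gamma$ are then $1/h$ and $-\frac\lambda\beta(e^{\beta x}-1)$. The correlation $\rho$ of the two adjusted scores is therefore minus the correlation, under the weights $p_i$, of the residuals of $e^{-\beta x}$ and $e^{\beta x}$.

**Theorem 2.5 (Range of the score correlation).** *Let $m\ge4$ and $L=\beta(x_m-x_1)$. In every design,*

$$\rho<0,\qquad 0<\sqrt{1-\rho^2}\le\tau(L):=\frac{\sinh L-L}{\cosh L-1}<1 .$$

*For every $L>0$, designs with four ages bring $\sqrt{1-\rho^2}$ arbitrarily close to $0$ and to $\tau(L)$.*

Adjusting for the frailty score multiplies the information about $\kappa$ by $1-\rho^2$. No allocation of exposure within the window can keep more than the fraction $\tau(L)^2$.

Under his regularity conditions, Patricio (2026, Appendix D.1) shows that $T$ converges in law to a variable $T_0$, which can be described as follows. Project a standard bivariate normal vector on a wedge of angle $\arccos\rho$, and also on one edge of the wedge. Then $T_0$ is the difference of the squared lengths of the two projections.

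**Corollary 2.6 (Excess of false detections).** *In every design with $m\ge4$,*

$$T_0\sim(\tfrac12-q)\,\delta_0+\tfrac12\chi_1^2+q\,\chi^2_2,\qquad q=\frac{\arcsin|\rho|}{2\pi}.$$

*Thus $\mathbb P(T_0>z^2)=\alpha+qe^{-z^2/2}$, where*

$$\frac{\arccos\tau(L)}{2\pi}\le q<\frac14 .$$

*Both bounds on $q$ are sharp for every $L$.*

The mixture formula for this sign of $\rho$ is known (Self and Liang 1987; Kopylev and Sinha 2011). Theorem 2.5 shows that the other sign never occurs. The non-mixture limits discussed by Patricio (2026) exist for general information matrices, but they do not arise in this model.

## 3 Numerical illustrations

These illustrations use closed forms and the simulation results reported by Patricio (2026).

### 3.1 Calibration

Take three equally spaced ages with shares of deaths $(\frac{1-a}2,a,\frac{1-a}2)$. Then

$$s=\frac{2a-1}{\sqrt{a(1-a)}},\qquad b=\frac{5a-1}{6\sqrt{a(1-a)}} .$$

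The design is log-concave for $a\ge\frac13$. At $a=\frac13$ the skewness is negative, yet $b>0$. For $a<\frac15$ we have $b<0$, so Theorem 2.1(b) needs a condition on the exposures.

The simulation design of Patricio (2026) is log-concave. His estimates of $\mathbb P(T=0)-\frac12$ are $0.066$ at $n=10^4$ and $0.018$ at $n=10^5$, each with standard error $0.005$. Their sign and ratio are consistent with Theorem 2.1.

### 3.2 The joint boundary

**Table 1.** Infima over all designs in a window, for $\beta=0.1$, rounded down.

| Window (years) | $\lvert\rho\rvert$ | $\mathbb P(T_0>2.7055)$ | $\mathbb P(T_0>3.8415)$ |
|---|---|---|---|
| 10 | 0.946 | 0.101 | 0.053 |
| 20 | 0.808 | 0.088 | 0.046 |
| 30 | 0.633 | 0.078 | 0.040 |
| 60 | 0.221 | 0.059 | 0.030 |

For every window, the suprema of the two probabilities are about $0.115$ and $0.062$. When $L\le1.5$, even the uncorrected cutoff $3.8415$ has a limiting rejection probability above $5\%$, whatever the exposures. At the reported value $\rho=-0.630$, Corollary 2.6 gives $0.078$ for the cutoff $2.7055$, against the simulated $0.079$.

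## 4 Conclusion

Each of the three shortfalls follows from the shape of the Gompertz hazard. In log-concave designs, a Bartlett factor cannot remove the leading calibration error. In every design, the nominal detection threshold for a power of at least one half is too optimistic at large exposures, for all valid tests. When a zero frailty variance is estimated, the age window and the slope alone force a minimum excess of false detections under the half-and-half rule.

The calibration and power results concern the Gompertz baseline with Poisson counts. The joint-boundary result concerns a frailty variance of exactly zero. We do not know whether the factor $0.785$ in Theorem 2.3 can be raised to one at every finite exposure.

# Proofs and technical results

## A Signs of the constants

### A.1 The two crossings

**Lemma A.1.** *Let $g$ be strictly convex on $\mathbb R$. Its residual has exactly two zeros $u_1<u_2$, both in $(x_1,x_m)$. It is negative between them and positive outside.*

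*Proof.* The residual is strictly convex, so it cannot vanish at all the ages. If its values at the ages changed sign at most once, some affine function would have a positive inner product with it. This contradicts orthogonality. There are thus at least two sign changes, and convexity forces the pattern $+,-,+$. ∎

By the *chord* of a function we mean the line agreeing with it at $u_1$ and $u_2$. Except in Appendix D, these points are the zeros of $r$. In particular, $l$ is the chord of $f$ and is strictly decreasing.

If $G$ minus its chord has the same sign as $r$ everywhere, then $\langle rG\rangle>0$, because $r$ is orthogonal to the chord. This applies to every strictly convex $G$. Hence $c>0$, $\langle rl^2\rangle>0$ and $A>0$.

The ratio $r(x_1)/r(x_m)$ is a positive rational function of the exposures. As $\bar e_1\to\infty$, the residual of $1/h$ tends to a strictly convex function that vanishes at $x_1$ and is orthogonal to $x-x_1$ over the other ages. This limit is positive at $x_m$, so the ratio tends to zero and is not constant. It is therefore irrational for almost all exposures, and those designs are non-lattice.

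### A.2 Proof of Theorem 2.4(b)

Since $f=r+l$, we have $A-s=\langle r\,lf\rangle$. Put $G=lf$, and let $-a<0$ be the slope of $l$. Then

$$G'=-f\,(a+\beta l),\qquad G''=\beta f\,(2a+\beta l).$$

Define $x^*$ by $\beta l(x^*)=-a$. The function $G$ is strictly convex on $(-\infty,x^*]$ and increasing on $[x^*,\infty)$.

Both $u_1$ and $u_2$ lie below $x^*$, because $l=f>0$ at these points. The chord of $G$ is decreasing, because $G=f^2$ there. So $G$ minus its chord has the sign of $r$ up to $x^*$, and it stays positive afterwards. This gives $A>s$, and therefore

$$3\delta A-(z+\delta)s>(2\delta-z)A\ge0\qquad\text{for }\delta\ge z/2 .\qquad∎$$

### A.3 Proof of Theorem 2.1(b)

Log-concave exposures give log-concave shares $p_i$, since $h$ is log-linear. The main step bounds the depth of a convex residual.

**Lemma A.2.** *Let the ages be equally spaced and $(p_i)$ log-concave. The residual $r$ of any convex sequence satisfies*

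$$-\min_ir(x_i)\le3\langle rx^2\rangle/v .$$

*Proof.* Rescale and shift age so that the spacing is one and $\langle x\rangle=0$. Extend the ages to a full lattice, with $p=0$ at the new points. Put $y_0=3\langle x^3\rangle/(2v)$. The residual of $x^2$ is then $x^2-\frac23y_0x-v$.

*Reduction to hinges.* A convex sequence is an affine function plus a nonnegative combination of hinges $(x-a)_+$ at interior ages $a$. The left side of the inequality is sublinear and the right side is linear, so it suffices to treat one hinge.

The residual of a hinge has signs $+,-,+$ and a single kink, so its minimum is at $a$. The minimum equals $-\langle(x-a)_+(1+ax/v)\rangle$. We must therefore show that

$$G(a):=\big\langle(x-a)_+\,(3x^2-2y_0x-4v-ax)\big\rangle\ge0 .$$

Clearly $G(a)=0$ for $a\ge x_m$. Expanding the product shows that $G(a)=0$ for $a\le x_1$ as well.

*Second differences.* Let $t(y)=\langle x\mathbf 1\{x>y\}\rangle$, which is nonnegative because $\langle x\rangle=0$. At a lattice point $a$,

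$$J(a):=G(a+1)-2G(a)+G(a-1)=p(a)(2a^2-2y_0a-4v)+t(a-\tfrac12)+t(a+\tfrac12).$$

Define the concave quadratics

$$W_\pm(y)=4v-2y(y-y_0)\pm(y-y_0).$$

Let $y$ lie midway between two lattice points. Substituting $t(y\mp1)=t(y)\pm(y\mp\frac12)\,p(y\mp\frac12)$ gives

$$J(y-\tfrac12)=2t(y)-p(y-\tfrac12)W_+(y),\qquad J(y+\tfrac12)=2t(y)-p(y+\tfrac12)W_-(y).\tag{A.1}$$

*The points where $J<0$ are consecutive.* Otherwise there are midpoints $y_1<y_2$ with

$$J(y_1-\tfrac12)<0\le J(y_1+\tfrac12),\qquad J(y_2-\tfrac12)\ge0>J(y_2+\tfrac12).\tag{A.2}$$

By (A.1), $W_+(y_1)>0$ and $W_-(y_2)>0$. Also, $p$ is positive at $y_1-\frac12$ and $y_2+\frac12$, and hence at all lattice points between them.

We claim that $W_+(y_2)>0$. If $y_2\ge y_0$, then $W_+(y_2)\ge W_-(y_2)>0$. If $y_2<y_0$, the claim follows from concavity on $[y_1,y_0]$ and $W_+(y_0)=4v$. Symmetrically, $W_-(y_1)>0$. Both quadratics are thus positive on $[y_1,y_2]$, and on this interval

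$$\Big(\frac{W_+}{W_-}\Big)'=\frac{8v+4(y-y_0)^2}{W_-^2}>0 .$$

Combining this with (A.1) and (A.2),

$$\frac{p(y_1+\frac12)}{p(y_1-\frac12)}<\frac{W_+(y_1)}{W_-(y_1)}<\frac{W_+(y_2)}{W_-(y_2)}<\frac{p(y_2+\frac12)}{p(y_2-\frac12)} .$$

This contradicts log-concavity.

*The sign of $G$.* The sequence $G$ is therefore convex, then concave, then convex, and it vanishes identically in both tails. The two convex parts are nonnegative, and hence so is the concave part joining them. ∎

Now let $d=-\min_ir(x_i)>0$. Since $\langle r\rangle=0$ and $\langle r^2\rangle=1$,

$$0\le\langle(r+d)(r-1/d)^2\rangle=s+d-1/d .$$

Lemma A.2 gives $3c\ge d$, so $6b=s+3c\ge1/d$. ∎

## B Proof of Theorem 2.1(a) and Corollary 2.2

### B.1 Expansion of the signed root

Put $\varepsilon_i=D_i/(Np_i)-1$, and let $\eta$ be the log ratio of a candidate hazard to $h$. Up to a constant, the log-likelihood is $N\langle(1+\varepsilon)\eta-e^\eta\rangle$.

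At $\varepsilon=0$ the true parameter is the only maximizer. Indeed, by Rolle's theorem, a different Gompertz–Makeham hazard cannot equal $h$ at three ages. The Hessian is nonsingular because $\sigma>0$.

For small $\varepsilon$, all maximizers therefore lie near the truth. If we allow slightly negative $\kappa$, the profile log-likelihood is locally strictly concave, and its maximizer $\hat\kappa$ is smooth in $\varepsilon$. Twice its gain over $\kappa=0$ equals $N\hat\kappa^2H(\varepsilon)$, with $H$ smooth and positive. Thus

$$T=[R]_+^2,\qquad R=\sqrt N\,F(\varepsilon),\qquad F=\hat\kappa\sqrt H\ \text{ smooth}.$$

Near $\eta=0$ the model contains the affine functions, and its tangent space is spanned by them and $r$. It can therefore be written as

$$\eta=a+\nu r+\nu w(a,\nu).$$

Here $a$ is affine and $\nu$ has the sign of $\kappa$. The function $w$ is smooth, vanishes at the origin, and takes values orthogonal to $1,x,r$. Let $w_1$ be its linear part.

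Up to a constant and terms of order four, the log-likelihood divided by $N$ is

$$\langle\varepsilon a\rangle+\nu\langle\varepsilon r\rangle-\tfrac12\langle a^2\rangle-\tfrac12\nu^2+\nu\langle\varepsilon w_1\rangle-\tfrac16\langle(a+\nu r)^3\rangle .$$

To this accuracy we may evaluate each maximum at the maximizer of the quadratic part. With $a=\Pi\varepsilon$ and $\nu=\langle r\varepsilon\rangle$, we obtain

$$F^2=\nu^2+2\nu\langle\varepsilon w_1\rangle-\tfrac13\langle(a+\nu r)^3-a^3\rangle+O(|\varepsilon|^4).$$

Matching Taylor coefficients gives $F=\nu+Q(\varepsilon)+O(|\varepsilon|^3)$, where

$$Q(\varepsilon)=\langle\varepsilon w_1(a,\nu)\rangle-\tfrac16s\nu^2-\tfrac12\nu\langle r^2a\rangle-\tfrac12\langle ra^2\rangle .$$

Set $\xi=\sqrt N\varepsilon$, $Z=\langle r\xi\rangle$ and $S=Z+Q(\xi)/\sqrt N$. The event $|\xi|>\log N$ has probability smaller than any power of $1/N$. Outside it,

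$$R=S+O(N^{-1}\log^3N).\tag{B.1}$$

### B.2 The characteristic function

In the normal limit, $\xi$ is a standard Gaussian vector for the inner product defined by $p$. Its components $Z$, $\Pi\xi$ and the remainder are then independent, and $\mathbb E(\Pi\xi)(x)^2=1+(x-\langle x\rangle)^2/v$. In that limit, therefore,

$$\mathbb E\{Q(\xi)\mid Z\}=-sZ^2/6-c/2 .$$

For the Poisson counts and any vector $\omega$,

$$\mathbb Ee^{i\langle\omega\xi\rangle}=\exp\big\{N\langle e^{i\omega/\sqrt N}-1-i\omega/\sqrt N\rangle\big\}.\tag{B.2}$$

*Low frequencies.* We have $\mathbb Ee^{itS}=\mathbb Ee^{itZ}+itN^{-1/2}\mathbb E\{Q(\xi)e^{itZ}\}+O(t^2/N)$. For $|t|\le N^{1/10}$, expand (B.2) and its first two derivatives at $\omega=tr$. This gives

$$\begin{aligned}\mathbb Ee^{itS}&=e^{-t^2/2}\Big[1+\frac{(it)^3s-it\{s(1-t^2)+3c\}}{6\sqrt N}\Big]+O(t^2/N)\\&=e^{-t^2/2-itb/\sqrt N}+O(t^2/N).\end{aligned}$$

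*High frequencies.* Let $N^{1/10}\le|t|\le K\sqrt N$. In general we take $K>0$ small. In a non-lattice design, $K$ may be any fixed number.

Let $\chi$ be a smooth, compactly supported function equal to one on the unit ball. For each $j$, the Fourier transform of $\chi(\xi/\log N)\,e^{itQ(\xi)/\sqrt N}$ is bounded by $C_j(\log N)^{m+j}(1+|\omega|)^{-j}$. For $|\omega|\le N^{1/20}$, (B.2) gives

$$\big|\mathbb Ee^{i\langle(tr+\omega)\xi\rangle}\big|=\exp\Big\{-N\Big\langle1-\cos\frac{tr+\omega}{\sqrt N}\Big\rangle\Big\}\le e^{-c_0N^{1/5}}$$

for some $c_0>0$. When $|t|/\sqrt N$ is small, this follows from the quadratic lower bound for $1-\cos$. Otherwise it holds because $\langle1-\cos ur\rangle>0$ for all $u\ne0$ in a non-lattice design. By Fourier inversion, $\mathbb Ee^{itS}$ is smaller than any power of $1/N$ in this range.

Together, the two ranges give

$$\int_{|t|\le K\sqrt N}\big|\mathbb Ee^{itS}-e^{-t^2/2-itb/\sqrt N}\big|\,\frac{dt}{|t|}=o(N^{-1/2}).\tag{B.3}$$

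### B.3 Completion of the proofs

For smooth $g$ with compact support, Parseval's identity and (B.3) yield

$$\int g(y)\{\mathbb P(S\le y)-\Phi(y+b/\sqrt N)\}\,dy=o(N^{-1/2}).$$

In a non-lattice design, Esseen's smoothing inequality (Feller 1971, Section XVI.3) bounds the supremum of the same difference by a multiple of (B.3) plus $C/(K\sqrt N)$. Since $K$ is arbitrary, the supremum is $o(N^{-1/2})$. By (B.1) we may replace $S$ by $R$ in both statements. This proves Theorem 2.1(a).

All these estimates remain valid when the true parameter is $\theta_n\to\theta_0$. The function $F$ is jointly smooth in $\varepsilon$ and the parameter, and $r$ is continuous in the parameter. Outside the exceptional event, $\hat b/\sqrt{\sum_iD_i}=b/\sqrt N+O(N^{-1}\log N)$. In a non-lattice design the recentred test therefore rejects with probability $\alpha+o(N^{-1/2})$ along such sequences.

For Corollary 2.2, put $G(y)=\int_y^\infty g$. Then $G(\sqrt{T^*})-G(\sqrt T)=O(1/n)$, so the first limit in Theorem 2.1(a) also holds for $T^*$. Taking $g$ to be a probability density concentrated near zero gives the bound $b\phi(0)$. The last assertion follows from $\mathbb P(T^*=0)\ge\mathbb P(T=0)$ and $E_n(0)\to b\phi(0)$. ∎

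## C Proofs of the power bounds

### C.1 Proof of Theorem 2.3

Put $k=\delta/\sqrt N$ and $y=\kappa/h=kf$. The chord of $y$ is $\bar y=kl$. Let $w$ be the chord of the convex function $\log(1+y)$, and take $\tilde h=he^w$. The slope of $w$ lies in $(-\beta,0)$, so $\tilde h$ is a Gompertz schedule with slope in $(0,\beta)$.

The divergence equals $N\langle I\rangle$, where at each age

$$I=\int_w^{\log(1+y)}(1+y-e^u)\,du .$$

Let $\Theta(u)=e^u-1$ for $u\ge0$, and $\Theta(u)=u$ for $u<0$. Then $\Theta'\ge1$, and $|1+y-e^u|\le|y-\Theta(u)|$ for all $u$. Changing variables gives $I\le\frac12\{y-\Theta(w)\}^2$.

We claim that $\Theta(w)$ lies between $y$ and $\bar y$ at every age. The function $e^w-1$ is convex, and its chord is also $\bar y$. There are three cases.

- On $[u_1,u_2]$ we have $w>0$. Convexity of $\log(1+y)$ and of $e^w-1$ gives $y\le e^w-1\le\bar y$.
- Outside $[u_1,u_2]$ both inequalities reverse. This proves the claim wherever $w\ge0$.
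- Where $w<0$, the age exceeds the zero $x_0>u_2$ of $w$. The previous case gives $\bar y(x_0)\le0$. The line $\bar y$ falls faster than $w$, because $\log(1+\cdot)$ is a contraction on $(0,\infty)$. Hence $\bar y\le w=\Theta(w)<y$.

It follows that $I\le\frac12(y-\bar y)^2=\frac12k^2r^2$, and so $N\langle I\rangle\le\delta^2/2$.

The second assertion is the data-processing inequality, applied to the outcome of the test. For $\alpha=0.05$ and $\pi=0.8$ it gives $\delta\ge1.9526$, whereas $z_{0.95}+z_{0.8}<2.4865$. ∎

### C.2 Proof of Theorem 2.4(a)

We use the same $\tilde h$. Since $w=kl+O(k^2)$, its parameter is $\theta_0+O(n^{-1/2})$. Let $\mathbb E_0$ and $\mathbb E_1$ refer to $\tilde h$ and $h+\kappa$, and let $\Lambda$ be the log-likelihood ratio. Put $t=\delta z-\delta^2/2$. Every test $\psi$ satisfies

$$\mathbb E_1\psi\le e^t\,\mathbb E_0\psi+1-\mathbb E_0\min(e^t,e^\Lambda).\tag{C.1}$$

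The Fourier representation of $e^{-|u|/2}$ gives, with $\zeta=\frac12+i\omega$,

$$\mathbb E_0\min(e^t,e^\Lambda)=\frac1{2\pi}\int\frac{e^{(1-\zeta)t}M(\zeta)}{\zeta(1-\zeta)}\,d\omega,\qquad M(\zeta)=\mathbb E_0e^{\zeta\Lambda}.\tag{C.2}$$

Write $g=\log(1+y)-w$. Then

$$\log M(\zeta)=N\big\langle e^w\{e^{\zeta g}-1-\zeta(e^g-1)\}\big\rangle .$$

We have $g=kr-\frac12k^2(f^2-l_2)+O(k^3)$, where $l_2$ is the chord of $f^2$. Since $\langle rf^2\rangle-\langle r^2l\rangle=A$,

$$N\langle e^wg^2\rangle=\delta^2(1-kA)+O(k^2),\qquad N\langle e^wg^3\rangle=\delta^2ks+O(k^2).$$

Let $M_0(\zeta)=e^{\delta^2(\zeta^2-\zeta)/2}$. For $|\omega|\le k^{-1/4}$ it follows that

$$M(\zeta)=M_0(\zeta)\Big[1+\frac{k\delta^2}2\zeta(1-\zeta)\Big\{A-\frac{s(1+\zeta)}3\Big\}+O(k^2|\zeta|^6)\Big].$$

For the remaining frequencies we use $|M(\zeta)|\le\exp\{-N\langle e^{w+g/2}(1-\cos\omega g)\rangle\}$. For a small $\epsilon>0$, this is at most $e^{-c_0\omega^2}$ when $|\omega|\le\epsilon/k$. On $|\omega|>\epsilon/k$, substitute $\omega=u/k$. The contribution to (C.2) is at most $Ck\int_{|u|>\epsilon}|M|\,u^{-2}du$. Because $g/k\to r$, we have $|M|\to0$ for almost every $u$. By dominated convergence this contribution is $o(k)$, in lattice designs too.

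The term $M_0$ corresponds to a normal shift of size $\delta$. With $\mathbb E_0\psi=\alpha$, it makes the right side of (C.1) equal to $\Phi(\delta-z)$. For the term of order $k$, note that

$$e^{(1-\zeta)t}M_0(\zeta)=\exp\big\{\tfrac12\delta^2(\zeta-z/\delta)^2-\tfrac12(\delta-z)^2\big\}.$$

The factor $\zeta(1-\zeta)$ cancels, so we may move the contour to $\operatorname{Re}\zeta=z/\delta$. The contribution to (C.2) is

$$\frac{k\delta}2\,\phi(\delta-z)\Big\{A-\frac s3\Big(1+\frac z\delta\Big)\Big\}=\frac{\Delta(\delta)\,\phi(\delta-z)}{\sqrt N}.$$

Since $\mathbb E_0\psi\le\alpha+o(k)$, the bound (1) follows. ∎

### C.3 Proof of Theorem 2.4(c)

We follow the reasoning of Bickel, Chibisov, and van Zwet (1981). The two sides of (C.1) differ by

$$\mathbb E_0\big[\,|e^\Lambda-e^t|\,|\psi-\mathbf 1\{\Lambda>t\}|\,\big].$$

Define $Z$ as in Appendix B, with $\tilde h$ as the true schedule, and put $\epsilon_N=N^{-1/2}\log^2N$. Outside the exceptional event,

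$$\Lambda=\delta Z-\delta^2/2+O(\epsilon_N),\qquad R=Z+O(\epsilon_N).$$

For either test, the integrand then vanishes unless $|Z-z|\le C\epsilon_N$, and in that case it is $O(\epsilon_N)$. This event has probability $O(\epsilon_N)$ by the Berry–Esseen theorem. The exceptional event is negligible because $M(2)$ is bounded. So (C.1) is an equality up to $o(N^{-1/2})$.

By Appendix B.3, $\mathbb E_0\psi=\alpha+o(N^{-1/2})$ for the recentred test. For the rule $T>z^2$, it equals $\alpha-b\phi(z)/\sqrt N+o(N^{-1/2})$. Finally, $e^t\phi(z)=\phi(\delta-z)$. ∎

## D Proofs for the joint boundary

We measure age in units of $1/\beta$, so that the window has length $L$. For $x>0$ define

$$E_\pm(x)=e^{\pm x}-1\mp x,\qquad\Psi(x)=\log\frac{E_+(x)}{E_-(x)}=2\operatorname{artanh}\tau(x),$$

and set $\Psi(0)=0$.

### D.1 Two elementary inequalities

**Lemma D.1.** *For $x,y\ge0$, we have $\Psi(x)+\Psi(y)\le\Psi(x+y)$.*

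*Proof.* Differentiation gives

$$\Psi''=\frac{e^xE_-}{E_+^2}\big(e^{3\Psi-2x}-1\big).$$

The function $\Psi-2x/3$ is continuous, vanishes at zero and tends to infinity. If it were negative somewhere, it would have a negative interior minimum. The formula would give $\Psi''<0$ at that minimum, which is impossible. Hence $\Psi\ge2x/3$, and so $\Psi$ is convex. A convex function vanishing at zero is superadditive. ∎

**Lemma D.2.** *For $d>0$, the odd function*

$$\tau_d(x)=\frac{\sinh x-(x/d)\sinh d}{\cosh x-\cosh d},$$

*extended continuously at $\pm d$, satisfies $0<\tau_d(x)\le\tau(x)$ for $x>0$.*

*Proof.* Expand the numerator and denominator in series and cancel $x^2-d^2$. Then $\tau_d(x)/x$ is the average of $1/(2j+1)$ over $j\ge1$, with weights proportional to

$$\frac{x^{2j}}{(2j)!}\sum_{i=0}^{j-1}(d/x)^{2i}.$$

Without the last sum, the average is $\tau(x)/x$. That sum increases with $j$, so it moves weight toward smaller values of $1/(2j+1)$. ∎

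### D.2 The bound in Theorem 2.5

Choose $c_1,c_2>0$ so that the residuals $X$ of $c_1e^{-x}$ and $Y$ of $c_2e^x$ have mean square one. Then $\rho=-\langle XY\rangle$, which is negative by Appendix A.1. By Rolle's theorem, a nontrivial combination of $e^{-x},1,x,e^x$ has at most three zeros. So $|\rho|<1$ when $m\ge4$.

By Lemma A.1, $X+Y$ has two zeros inside the window. Shift age so that they are $\pm d$; then $x_1<0<x_m$. Let $\tilde X$ and $\tilde Y$ be the two scaled exponentials minus their chords through $\pm d$. Then $\tilde X+\tilde Y=X+Y$, and away from $\pm d$,

$$\frac{\tilde Y-\tilde X}{\tilde Y+\tilde X}=\tanh\{C+\operatorname{artanh}\tau_d(x)\}$$

for a constant $C$.

By Lemmas D.2 and D.1, as $x$ ranges over the window, the argument of $\tanh$ stays in an interval of length

$$\tfrac12\{\Psi(x_m)+\Psi(-x_1)\}\le\tfrac12\Psi(L).$$

Among intervals of a given length, the one centred at zero has the longest image under $\tanh$. The ratio therefore stays within $\vartheta=\tanh\{\Psi(L)/4\}$ of some number $a$. At every age,

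$$|\tilde Y-\tilde X-a(X+Y)|\le\vartheta\,|X+Y|.$$

The function on the left is $Y-X$ plus an affine function plus a multiple of $X+Y$. Since $Y-X$ is orthogonal to both of these,

$$\frac{1-|\rho|}{1+|\rho|}=\frac{\langle(Y-X)^2\rangle}{\langle(X+Y)^2\rangle}\le\vartheta^2 .$$

This is equivalent to $\sqrt{1-\rho^2}\le2\vartheta/(1+\vartheta^2)=\tanh\{\Psi(L)/2\}=\tau(L)$. ∎

### D.3 Sharpness

By the Cauchy–Binet formula, the inner product of the residuals of $g_1$ and $g_2$ is a constant multiple of

$$\sum_{i<j<k}p_ip_jp_k\,V_{ijk}^2\;g_1[x_i,x_j,x_k]\,g_2[x_i,x_j,x_k].$$

Here $V_{ijk}$ is the Vandermonde determinant and brackets denote divided differences. With four ages, the weight of a triple is proportional to $V_{ijk}^2$ divided by the share of the omitted age. By choosing the exposures, we can thus give the four triples any positive relative weights.

Concentrating the weight on one triple gives $|\rho|\to1$.

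For the other bound, take the ages $0,\epsilon,2\epsilon,L$. As $\epsilon\to0$, the divided differences of $(e^{-x},e^x)$ tend to $(\frac12,\frac12)$ on the triple $(0,\epsilon,2\epsilon)$. On the triple $(0,\epsilon,L)$ they tend to $(E_-,E_+)/L^2$, where $E_\pm=E_\pm(L)$. Give these triples the weights $4$ and $L^4/(E_+E_-)$, and let the other two weights tend to zero. Then

$$|\rho|\to\frac{2\sqrt{E_+E_-}}{E_++E_-}=\sqrt{1-\tau(L)^2}.\qquad∎$$

### D.4 Proof of Corollary 2.6

By Theorem 2.5, the wedge has angle $\omega=\arccos\rho\in(\pi/2,\pi)$. Place the null edge at polar angle zero, and let the normal vector have radius $U$ and angle $\theta$. Then

$$T_0=\begin{cases}U^2\sin^2\theta,&0\le\theta\le\pi/2,\\ U^2,&\pi/2\le\theta\le\omega,\\ U^2\cos^2(\theta-\omega),&\omega\le\theta\le\omega+\pi/2,\\ 0,&\text{otherwise.}\end{cases}$$

The first and third regions are quadrants, and on each the conditional law of $T_0$ is $\chi_1^2$. The second region has probability $(\omega-\pi/2)/(2\pi)=q$, and on it the conditional law is $\chi^2_2$. The bounds on $q$ and their sharpness follow from Theorem 2.5. ∎
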